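# The sharp rate of uniform ergodicity of non-reversible parallel tempering with locally ergodic exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surjanovic, Syed, Bouchard-Côté and Campbell showed that non-reversible parallel tempering converges at log rate at least $1/(\Lambda+2)$ per $N$ iterations, in the limit of a large number $N$ of chains. Here $\Lambda\ge1$ is the global communication barrier. Their theorem assumes that every exploration step produces an exact, independent draw of the energy. We determine the optimal log rate $\gamma(\Lambda)$ for every $\Lambda>0$ and show that it is at least $\pi^2/(8(\Lambda+1))$. We prove that this rate is still guaranteed when the energy only converges to equilibrium, provided that it does so within $o(N)$ steps and satisfies a first-moment bound. These results follow from an explicit total variation bound that holds for every $N$, every annealing schedule and every time.

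## 1. Introduction

Markov chain Monte Carlo samplers based on local moves often fail to travel between the modes of a target distribution $\pi_1$. Parallel tempering (PT) [4, 5] runs $N+1$ such samplers, called explorers, along a path from a tractable reference $\pi_0$ to $\pi_1$, and lets neighbouring chains exchange their states. Non-reversible PT (NRPT) [10, 14] alternates deterministically between even and odd pairs, so a sample keeps moving in one direction until a swap is rejected.

The quantitative theory of NRPT has been developed under *efficient local exploration* (ELE). This hypothesis says that one exploration step resamples the energy $V=\log(d\pi_0/d\pi_1)$ exactly. Let $D_N(t)$ be the worst-case total variation distance between the target chain at iteration $t$ and $\pi_1$. The main theorem of Surjanovic et al. [13, Theorem 4.5] gives

$$
\limsup_{N\to\infty}D_N(\lfloor tN\rfloor)\le106\exp\Big(-\frac{t-2}{\Lambda+2}\Big),\qquad t>2. \tag{1}
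$$

It assumes ELE, third moments of $V$, a tuned schedule and $\Lambda\ge1$.

Three questions remain. The first is whether the exponent in (1) is correct. The second is whether a comparable rate holds at a fixed $N$, where the closed-form log rate in [13] is exponentially small in $\Lambda$. The third, posed in [13], is whether ELE can be replaced by local ergodicity. This matters because, when $V$ has a continuous law, no Metropolis–Hastings explorer that sometimes rejects can satisfy ELE.

**Our contributions.** We answer all three questions. Theorem 3.2 replaces the right side of (1) by
$$
7e^{-\gamma(\Lambda)(t-1)},\qquad \gamma(\Lambda)\ge\frac{\pi^2}{8(\Lambda+1)},
$$
for all $\Lambda>0$, and shows that $\gamma(\Lambda)$ cannot be increased. It needs only first moments. In place of ELE, it allows the energy to take $o(N)$ steps to come close to equilibrium. Section 4 contains the underlying non-asymptotic bounds, which hold for arbitrary schedules. Section 5 gives a Metropolis example and shows that our error term has the correct order in the mixing time of the energy. Proofs are in the appendices.

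**Related work.** The closest work is [13], from which we take the idea of tracing the ancestor of the target sample back to the reference. An equation equivalent to the one defining $\gamma(\Lambda)$ for $\Lambda\ge1$ appears there, where it is used to bound a pole of a Laplace transform. The index process, the barrier $\Lambda$ and the piecewise-deterministic scaling limit are due to Syed et al. [14].

For reversible PT, geometric ergodicity with random-walk explorers is proved in [9], and spectral gap bounds are given in [7, 15] and recently in [11, 12]. Those results do not treat deterministic alternation or give rates in terms of $\Lambda$. To our knowledge, (1) has remained the best published bound of its kind.

First-passage problems for persistent walks have a large literature; see [1, 8]. The discrete walk below is an absorbed version of the chain of Diaconis, Holmes and Neal [2], who also used trigonometric eigenfunctions. Tracking coordinatewise oscillations is Dobrushin's method [3]. The new step in our use of it is to integrate out the state of the sample on which two copies of NRPT disagree. This avoids the exact coupling of energies for which [13] needs ELE.

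## 2. Preliminaries

### 2.1. Annealing

Let $\pi_0$ and $\pi_1$ be equivalent probability measures on a standard Borel space $\mathcal X$. Fix a real-valued version $V$ of $\log(d\pi_0/d\pi_1)$, and put $\pi_\beta\propto e^{-\beta V}\pi_0$. For a schedule $0=\beta_0<\dots<\beta_N=1$, write
$$
\pi^{(n)}=\pi_{\beta_n},\qquad \bar\pi=\pi^{(0)}\otimes\dots\otimes\pi^{(N)},\qquad \Delta=\max_n(\beta_{n+1}-\beta_n).
$$

### 2.2. Parallel tempering

Chain $n$ has a $\pi^{(n)}$-invariant explorer $K_n$. As in [13], we always take $K_0(x,\cdot)=\pi_0$.

Iteration $t\ge1$ of NRPT first moves each coordinate independently by its explorer. It then proposes a swap for every pair $(n,n+1)$ with $n\equiv t-1\pmod 2$. If the two states are $x$ and $y$, respectively, the swap is rejected with probability
$$
\operatorname{rej}_n(x,y)=1-\exp\{-(\beta_{n+1}-\beta_n)(V(x)-V(y))_+\}.
$$
This probability is less than one and is $\Delta$-Lipschitz in each energy. Let $r_n$ be its mean under $\pi^{(n)}\otimes\pi^{(n+1)}$.

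Every iteration preserves $\bar\pi$. With $\bar X_t=(X_t^0,\dots,X_t^N)$ denoting the state after iteration $t$, define
$$
D_N(t)=\sup\mathrm{TV}\big(\mathrm{Law}(X_t^N),\pi_1\big),\qquad
\bar D_N(t)=\sup\mathrm{TV}\big(\mathrm{Law}(\bar X_t),\bar\pi\big).
$$
The suprema are over all initial distributions.

### 2.3. Global communication barrier

For independent $X,X'\sim\pi_\beta$, let $\lambda(\beta)=\frac12\mathbb E|V(X)-V(X')|$. The global communication barrier (GCB) is $\Lambda=\int_0^1\lambda(\beta)\,d\beta$. Our asymptotic results use the same schedule as [13].

**Assumption 2.1.** We have $\pi_0\ne\pi_1$ and $\pi_0(|V|)+\pi_1(|V|)<\infty$. The schedule satisfies $\int_0^{\beta_n}\lambda(\beta)\,d\beta=n\Lambda/N$.

The approximation $r_n\approx\Lambda/N$ is known from [14]. It is in fact also an inequality.

**Lemma 2.2.** *Under Assumption 2.1, $r_n\le\Lambda/N$ for all $n$ and $N$. Moreover, $N\Delta$ is bounded and $\max_n|Nr_n-\Lambda|\to0$.*

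## 3. Uniform ergodicity: infinite number of chains

### 3.1. Notation and assumptions

A sample whose swaps are all accepted visits the chains in the periodic order
$$
\dots,1,0,0,1,\dots,N-1,N,N,N-1,\dots
$$
Call a block of consecutive terms of this sequence a *free path*. Let $\mathcal W(\nu,\nu')$ be the supremum of $|\nu(f)-\nu'(f)|$ over bounded 1-Lipschitz functions $f$ on $\mathbb R$, that is, the Wasserstein distance. Define
$$
\eta_N(m)=\sup\mathcal W\Big(V_*(\delta_xK_{n_1}\cdots K_{n_m}),\,V_*\pi^{(n_m)}\Big),
$$
where the supremum is over $x\in\mathcal X$ and free paths $(n_1,\dots,n_m)$. This quantity is non-increasing in $m$. The ELE assumption of [13] is exactly the statement $\eta_N(1)=0$.

**Assumption 3.1 (locally ergodic exploration).** The explorers, which may depend on $N$, satisfy:

1. $\sup_{N,n,x}\int|V(y)|\,K_n(x,dy)<\infty$;
2. $\eta_N(m_N)\to0$ for some sequence $m_N=o(N)$.

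Given Assumption 2.1, ELE implies both conditions, with $m_N=1$. Condition 1 holds for all explorers if $V$ is bounded. Condition 2 concerns only the law of the energy, so the explorers may be unable to move between modes.

### 3.2. The sharp rate

Consider a particle that starts at $0$ with velocity $+1$, is reflected at $0$, and also reverses direction at the events of a Poisson process of rate $\Lambda$. Let $\tau_\infty$ be the time at which it reaches $1$. Define
$$
\gamma(\Lambda)=
\begin{cases}
\theta\cot\theta,\ \text{ where }\Lambda\sin2\theta=\theta,\ 0<\theta<\pi/2,&\Lambda>1/2,\\
1,&\Lambda=1/2,\\
\theta\coth\theta,\ \text{ where }\Lambda\sinh2\theta=\theta,\ \theta>0,&0<\Lambda<1/2.
\end{cases}
$$

For lower bounds we use the *labelled model* associated with $(\pi_0,\pi_1)$. Its state space is $\mathcal X\times[0,1]$ and its annealing distributions are $\pi_\beta\otimes\mathrm{Unif}[0,1]$. Its explorers for $n\ge1$ are $K_n((x,\ell),\cdot)=\pi^{(n)}\otimes\delta_\ell$, so only the reference chain changes the label $\ell$. This model satisfies ELE and has the same $r_n$ and $\Lambda$ as the original.

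**Theorem 3.2.** *Suppose Assumptions 2.1 and 3.1 hold, and write $\gamma=\gamma(\Lambda)$.*

*(a) For every real $t\ge0$,*
$$
\limsup_{N\to\infty}D_N(\lfloor tN\rfloor)\le\mathbb P(\tau_\infty\ge t)\le7e^{-\gamma(t-1)}.
$$

*(b) For every $0<\gamma'<\gamma$ there is $N_0$ such that, for all $N\ge N_0$ and all integers $t\ge0$,*
$$
D_N(t)\le8e^{-\gamma'(t/N-1)}.
$$

*(c) In the labelled model, for every real $t\ge0$,*
$$
\liminf_{N\to\infty}D_N(\lfloor tN\rfloor)\ge\mathbb P(\tau_\infty>t)\ge e^{-\gamma(t+1)}.
$$

*(d) We have $\gamma(\Lambda)\ge\pi^2/(8(\Lambda+1))$, and the ratio of the two sides tends to one as $\Lambda\to\infty$.*

Parts (a) and (d) improve (1) at every $t>2$, under weaker hypotheses. For instance, $\gamma(1)\approx0.68$, compared with $1/3$ in (1). It was expected in [13] that $1/(\Lambda+2)$ would be tight for large $\Lambda$. The optimal rate is asymptotically larger by the factor $\pi^2/8$.

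Part (b) gives geometric convergence at each large fixed $N$, which a limit superior at fixed $t$ does not. Part (c) shows that the worst case over locally ergodic explorers already occurs under ELE. Weakening ELE therefore costs nothing in the limiting worst-case rate.

## 4. Uniform ergodicity: finite number of chains

In this section the schedule is arbitrary, and neither Assumption 2.1 nor Assumption 3.1 is required.

### 4.1. The ancestral process

Put $M=2N+1$. Under ELE, the ancestor of the target sample performs a persistent random walk when traced backwards in time [13]. We record it by the number $k$ of steps it would need to reach the reference if no more swaps were rejected. This gives a Markov chain on $\{0,\dots,2N\}$, absorbed at $0$, with transitions

$$
k\longmapsto
\begin{cases}
k-1&\text{with probability }1-q_k,\\
M-k&\text{with probability }q_k.
\end{cases}\tag{2}
$$

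Here $q_k=q_{M+1-k}=r_{k-1}$ for $1\le k\le N$. The value of $q_{N+1}$ is irrelevant, since both moves from $N+1$ lead to $N$. Let $\tau$ be the absorption time, and let $\tau_N$ denote this time when the chain starts at $N$.

Let $U_j$ be the Chebyshev polynomials of the second kind. For $0<r<1$, let $c$ be the largest real root of $U_{2N}(c)=(1-r)/r$, and define
$$
\rho=\rho_N(r)=\frac{U_{N-1}(c)}{U_N(c)}.
$$

**Theorem 4.1.** *Suppose $\max_nr_n\le r$, where $0<r<1$. For all integers $t\ge0$,*
$$
\mathbb P(\tau_N>t)\le7\rho^{t-N},\qquad \max_k\mathbb P_k(\tau>t)\le7\rho^{t-2N}.
$$
*If all $r_n$ equal $r$, then $\mathbb P(\tau_N>t)\ge\rho^{t+N}$. Moreover,*

$$
-\log\rho\ge\frac{\pi^2}{8(N+1)\big(1+(N+1)\frac r{1-r}\big)}. \tag{3}
$$

### 4.2. General explorers

Define the worst-case one-step rejection probability and its rescaling by
$$
b=\max_n\sup_{x,y}\iint\operatorname{rej}_n(x',y')\,K_n(x,dx')\,K_{n+1}(y,dy'),\qquad B=\max\{1,Nb\}.
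$$
By invariance, $r_n\le b$.

**Theorem 4.2.** *Let $r$ and $\rho$ be as in Theorem 4.1. For any integer $m\ge1$, put*
$$
\delta=N\Delta\,\eta_N(m)+\frac{(m-1)B^2}{N},\qquad A=7\rho^{-2N-1},\qquad\alpha=25A\delta.
$$
*Then, for all integers $t\ge0$,*

$$
D_N(t)\le\mathbb P(\tau_N>t)+7\rho^{t-N-1}\big(e^{\alpha(1+t/N)}-1\big)\le7\rho^{t-N-1}e^{\alpha(1+t/N)}. \tag{4}
$$

*The entire chain satisfies $\bar D_N(t)\le NA\rho^te^{\alpha(1+t/N)}$.*

Under ELE we can take $m=1$, and then $\delta=0$.

**Corollary 4.3.** *Under ELE, $D_N(t)\le\mathbb P(\tau_N>t)\le7\rho^{t-N}$. The first inequality is an equality in the labelled model, for every $N$, schedule and $t$.*

Thus $\rho_N(r)$ is the exact worst-case rate under ELE when all rejection rates equal $r$. By Lemma 2.2, under Assumption 2.1 one may take $r=\Lambda/N$ for every $N>\Lambda$.

## 5. Discussion

### 5.1. Discussion on local ergodicity

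Assumption 3.1 can be checked one temperature at a time, without knowing a rate of convergence.

**Proposition 5.1.** *Suppose Assumption 2.1 holds and $V$ is bounded. For $n\ge1$, let $K_n=K^{(\beta_n)}$, where $(K^{(\beta)})_{\beta\in[0,1]}$ is a family of $\pi_\beta$-invariant kernels that is continuous in $\beta$ for the metric $\sup_x\mathrm{TV}$. If, for each $\beta$,*
$$
f_m(\beta):=\sup_x\mathcal W\big(V_*(\delta_x(K^{(\beta)})^m),\,V_*\pi_\beta\big)\longrightarrow0,
$$
*then Assumption 3.1 holds.*

**Example 5.2.** Let $\pi_0$ be uniform on $[-2,-1]\cup[1,2]$. Let $V$ be even, continuous, and strictly monotone on $[1,2]$. Use random-walk Metropolis with increments uniform on $[-1,1]$.

This explorer never changes component. It stays in place with probability at least $1/2$, so it violates ELE. On each component it satisfies a Doeblin condition, and the stationary energy law there is $V_*\pi_\beta$. Its acceptance probabilities are uniformly Lipschitz in $\beta$. Proposition 5.1, and hence Theorem 3.2, applies.

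Under Assumptions 2.1 and 3.1, the error term in (4) tends to zero uniformly in $t$ (Appendix D). The next example shows that the comparison with $\tau_N$ can fail if $m=o(N)$ is relaxed to $m\sim\zeta N$, however small $\zeta>0$ is.

**Example 5.3.** Take $\mathcal X=\{0,1\}$, $\pi_0(1)=1/4$ and $\pi_1(1)=1/2$, with the schedule of Assumption 2.1. Let $m=\lceil\zeta N\rceil$, where $0<\zeta<1$. Append to the state a label $\ell$ and a queue $u_1,\dots,u_{m-1}$, all independent and uniform on $[0,1]$ under every annealing distribution.

For $n\ge1$, the explorer sets $x=\mathbf 1\{u_1\le\pi^{(n)}(1)\}$, removes $u_1$, appends a new uniform variable, and keeps $\ell$. It is invariant, $B$ is bounded, and $\eta_N(m)=0$.

Start with all labels and queue entries equal to zero. The target label at time $N$ is nonzero only if the first reference draw passes $N$ consecutive swaps. Its partners in these swaps have never been resampled at the reference. In the first $m-1$ swaps they therefore have $x=1$, and the conditional rejection probability is $r_n/\pi^{(n+1)}(1)\ge2r_n$. In later swaps both samples use uniform variables that have had no earlier effect, so this probability is $r_n$.

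Since $\mathbb P(\tau_N>N)=1-\prod_n(1-r_n)$, Lemma 2.2 gives
$$
\liminf_{N\to\infty}\big[D_N(N)-\mathbb P(\tau_N>N)\big]\ge e^{-\Lambda}(1-e^{-\zeta\Lambda}).
$$
An error of order $m/N$ in (4) is therefore unavoidable.

### 5.2. Summary and future work

The optimal worst-case rate of NRPT with many chains depends only on $\Lambda$, and it does not require exact resampling of the energy. We have not optimized the constants $7$ and $25$. Outside ELE, (4) is informative only when $\alpha<-N\log\rho$, which may require a large $N$. Assumption 3.1 is also uniform in the starting point. Replacing it by a drift condition, so as to cover random-walk explorers on unbounded spaces, is not addressed here.

## Appendix A. Properties of the GCB

*Proof of Lemma 2.2.* Since $\min\{1,e^{-V}\}\le e^{-\beta V}\le1+e^{-V}$, there is a constant $C$ with $\pi_\beta\le C(\pi_0+\pi_1)$ for all $\beta$. Let $r(\beta,\beta')$ be the mean rejection probability between $\beta<\beta'$. By dominated convergence, $r(\beta,\beta')/(\beta'-\beta)$ extends continuously to the closed triangle $0\le\beta\le\beta'\le1$, with value $\lambda(\beta)$ on the diagonal.

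As $V$ is not almost surely constant, $\min\lambda>0$, and so $N\Delta\le\Lambda/\min\lambda$. By uniform continuity, both $r_n$ and $\Lambda/N$ equal $(\lambda(\beta_n)+o(1))(\beta_{n+1}-\beta_n)$, uniformly in $n$. Hence $\max_n|Nr_n-\Lambda|\to0$.

We next prove a triangle inequality. Let $V_1,V_2,V_3$ be independent energies at parameters $s_1<s_2<s_3$. Exchanging the two variables in the accepted part of the integral gives, for $i<j$,
$$
r(s_i,s_j)=\mathbb P(V_i>V_j)-\mathbb P(V_i<V_j).
$$
Therefore
$$
r(s_1,s_2)+r(s_2,s_3)-r(s_1,s_3)=\mathbb E\big[\operatorname{sgn}(V_1-V_2)+\operatorname{sgn}(V_2-V_3)+\operatorname{sgn}(V_3-V_1)\big].
$$
The integrand is antisymmetric and equals one when $V_1>V_2>V_3$. The expectation is thus a positive multiple of
$$
\int_{v_1>v_2>v_3}\det\big(e^{-s_iv_j}\big)_{i,j}\,d(V_*\pi_0)^{\otimes3}.
$$
This is nonnegative, because $\det(e^{x_iy_j})>0$ for strictly increasing sequences $(x_i)$ and $(y_j)$ [6]. Applying the triangle inequality to finer and finer partitions of $[\beta_n,\beta_{n+1}]$ gives $r_n\le\int_{\beta_n}^{\beta_{n+1}}\lambda=\Lambda/N$. ∎

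## Appendix B. Proof of Theorem 4.1

Write $w=r/(1-r)$, $w_k=q_k/(1-q_k)$, $z=1/\rho$ and $\gamma_N=\log z$. Then $w_k\le w$ for $1\le k\le N$.

### B.1. Equal rejection rates

Put $h(k)=U_{k-1}(c)$, so that $h(-1)=-1$, $h(0)=0$ and $h(M)=1/w$. The polynomial $U_{2N}$ increases from $0$ to $\infty$ on $[\cos(\pi/M),\infty)$. There are therefore three cases:

- if $c<1$, then $h(k)=\sin(k\omega)/\sin\omega$ with $0<\omega<\pi/M$;
- if $c=1$, then $h(k)=k$;
- if $c>1$, then $h(k)=\sinh(k\omega)/\sinh\omega$ with $\omega>0$.

With $\theta=M\omega/2$, the first case gives

$$
h(N+1)-h(N)=\frac{\cos\theta}{\cos(\omega/2)},\qquad
h(N+1)+h(N)=\frac{\sin\theta}{\sin(\omega/2)},\qquad
\tanh\frac{\gamma_N}2=\cot\theta\,\tan\frac\omega2. \tag{5}
$$

The same identities hold with hyperbolic functions when $c>1$. In all cases $h(N+1)^2-h(N)^2=h(M)>0$, so $0<\rho<1$.

We claim that

$$
(1-r)h(k-1)+r\,h(M-k)=\rho\,h(k). \tag{6}
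$$

The left side satisfies the recurrence $f(k+1)+f(k-1)=2cf(k)$ and vanishes at $k=0$. It is therefore a multiple of $h$. Evaluation at $k=N+1$ shows that the multiple is $\rho$.

### B.2. A supersolution for unequal rates

Let $\Pi$ be the transition matrix of (2) restricted to $\{1,\dots,2N\}$.

**Lemma B.1.** *There is a function $u$ on $\{1,\dots,2N\}$ such that*
$$
\Pi u\le\rho u,\qquad u(N)=h(N),\qquad h\le u\le z^Nh(N).
$$

*Proof.* Set $u(N)=h(N)$ and $u(N+1)=zh(N)$. For $k=N,\dots,1$, define successively
$$
J_k=zu(M-k)-u(k),\qquad u(k-1)=\rho\,\big(u(k)-w_kJ_k\big),
$$
and, when $k\ge2$,
$$
u(M+1-k)=zu(k-1)+J_k.
$$
Substitution shows that these definitions are equivalent to the equations
$$
\rho\,u(i)=(1-q_i)u(i-1)+q_iu(M-i)
$$
at $i=k$ and, when $k\ge2$, at $i=M+1-k$. The equation at $i=N+1$ holds by the initial choice. When all rates equal $r$, the recursion reproduces $h$, by (6). We mark quantities in that case with a star.

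For $k\ge2$ we have $J_{k-1}=(z^2-1)u(k-1)+zJ_k$. With $j_k=J_k/u(k)$, it follows that
$$
j_N=z^2-1,\qquad j_{k-1}=z^2-1+\frac{z^2j_k}{1-w_kj_k},\qquad\frac{u(k-1)}{u(k)}=\rho(1-w_kj_k),
$$
the last identity holding also for $k=1$.

The number $1-wj_k^*=zh(k-1)/h(k)$ is positive for $k\ge2$ and zero for $k=1$. Downward induction therefore gives $0<j_k\le j_k^*$. Hence $u\ge h$ on $\{0,\dots,N\}$. In particular $u(0)\ge0$, so $\Pi u\le\rho u$. The linear recursion for $J_k$ then gives $J_k\ge J_k^*$, so $u\ge h$ on the remaining states as well.

Finally, $zu(k-1)\le u(k)$ for $1\le k\le N$. Thus $u\le h(N)$ on $\{1,\dots,N\}$. Also,
$$
u(M+1-k)=zu(k-1)+zu(M-k)-u(k)\le zu(M-k),
$$
which gives $u\le z^Nh(N)$. ∎

### B.3. Comparison with the mean hitting time

**Lemma B.2.** *The function $g(k)=\mathbb E_k\tau$ satisfies $\gamma_Ng\le(1+\pi/2)\,z^Nh/h(N)$.*

*Proof.* Direct substitution shows that the unique solution of $g=1+\Pi g$ is given by $g(0)=0$ and
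$$
g(k)-g(k-1)=1+w_k(M+1-2k),\qquad g(M-k)=g(k)+M-2k,\qquad1\le k\le N.
$$
Summing gives $g(k)\le k+wk(M-k)$ for all $1\le k\le2N$.

We first show that $g\le(1+wM)h$. If $c\ge1$, this follows from $h(k)\ge k$. If $c<1$, put $\varsigma=\sin\omega/\omega\le1$. Since $\pi-M\omega\ge\sin M\omega=(\sin\omega)/w$, we have $\pi/\omega\ge M+\varsigma/w$. The inequality $\sin x\ge x(1-x/\pi)$ on $[0,\pi]$ now gives
$$
h(k)\ge\frac k\varsigma\cdot\frac{M-k+\varsigma/w}{M+\varsigma/w}\ge k\,\frac{M-k+1/w}{M+1/w}\ge\frac{g(k)}{1+wM}.
$$

Next, $\gamma_N\le(z-1/z)/2=h(M)/(2h(N)h(N+1))$. Hence
$$
\gamma_N(1+wM)h(N)\le\frac{h(M)+M}{2h(N+1)}\le\big[h(N+1)-h(N)\big]+\frac M{h(N+1)+h(N)}.
$$
If $c\le1$, the two terms on the right are at most $1$ and $\pi/2$, by (5). If $c>1$, the second term is at most $1$. The first is then $\cosh\theta/\cosh(\omega/2)\le e^{N\omega}\le z^N$. ∎

### B.4. Conclusion

Let $j=\lfloor1/\gamma_N\rfloor$. Markov's inequality and the two lemmas give
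$$
\Pi^j\mathbf 1\le\frac g{j+1}\le\Big(1+\frac\pi2\Big)\frac{z^Nu}{h(N)}.
$$
For $t\ge j$, apply $\Pi^{t-j}$. Since $z^j\le e$ and $e(1+\pi/2)<7$, we obtain
$$
\mathbb P_k(\tau>t)\le7\rho^{t-N}u(k)/h(N).
$$
Both upper bounds now follow from Lemma B.1. For $t<j$ they are trivial, because $e\rho^t\ge1$.

For equal rates, (6) gives
$$
\rho^th(N)=(\Pi^th)(N)\le z^Nh(N)\,\mathbb P(\tau_N>t),
$$
which is the lower bound.

It remains to prove (3). Put $\Theta=\gamma_N[(N+1)+w(N+1)^2]$; we must show that $\Theta\ge\pi^2/8$.

If $c<1$, then $\gamma_N\ge2\cot\theta\tan(\omega/2)$ and $w=\sin\omega/\sin2\theta$. Also $2(N+1)\sin(\omega/2)\ge\theta$, by $\sin x\ge x-x^3/6$ and $\omega<\pi/M$. Therefore
$$
\Theta\ge\theta\cot\theta+\frac{\theta^2}{2\sin^2\theta}.
$$
The right side has derivative $\cot\theta\,(1-\theta^2/\sin^2\theta)\le0$ and equals $\pi^2/8$ at $\theta=\pi/2$.

If $c>1$, convexity of $\operatorname{artanh}$ gives $\gamma_N\ge\omega\coth\theta$, and $w\ge\omega/\sinh2\theta$. Therefore
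$$
\Theta\ge\theta\coth\theta+\frac{\theta^2}{2\sinh^2\theta}.
$$
The right side has derivative $\coth\theta\,(1-\theta^2/\sinh^2\theta)\ge0$ and limit $3/2$ at zero. The case $c=1$ follows by continuity. ∎

## Appendix C. Uniform ergodicity with a finite number of chains

### C.1. Oscillations and the ancestral process

Let $\sigma_u(n)$ be the partner of chain $n$ at iteration $u$, and let $\hat r_u(n)$ be the mean rejection rate of that pair. If $n$ has no partner, put $\sigma_u(n)=n$ and $\hat r_u(n)=0$. For vectors $\varphi$ indexed by $\{0,\dots,N\}$, define
$$
P_u\varphi(n)=(1-\hat r_u(n))\,\varphi(\sigma_un)+\hat r_u(n)\,\varphi(n),\qquad
Q_u\varphi(n)=\mathbf 1_{\{n\ne0\}}P_u\varphi(n).
$$
Put $Q_{s,t}=Q_{s+1}\cdots Q_t$. We write $\|\cdot\|$ for the $\ell^1$ norm and $\mathbf e_n$ for the unit vectors.

Each $P_u$ is symmetric and stochastic. Hence $\|Q_{s,t}\mathbf e_n\|$ is the probability that a walk started at $n$ and moved by $P_t,\dots,P_{s+1}$ avoids $0$ after every step. For $n\ge1$, encode the walk by $k=n$ if its next partner is $n-1$, and by $k=M-n$ otherwise. The encoded walk is (2). Theorem 4.1 therefore gives

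$$
\|Q_{s,t}\varphi\|\le7\rho^{t-s-2N}\|\varphi\|\qquad\text{whenever }\varphi(0)=0. \tag{7}
$$

From $n=N$, the encoded walk starts at $N$ if $t\equiv N\pmod2$, and at $N+1$ otherwise. Every move in (2) changes parity, so $\tau_N\equiv N\pmod2$. Consequently,

$$
\|Q_{0,t}\mathbf e_N\|=\mathbb P(\tau_N>t),\qquad\|Q_{s,t}\mathbf e_N\|\le7\rho^{t-s-N-1}. \tag{8}
$$

Now fix $t$ and a measurable $F:\mathcal X^{N+1}\to[0,1]$. Let $F_s(\bar x)=\mathbb E[F(\bar X_t)\mid\bar X_s=\bar x]$. Let $o_s(n)$ be the supremum of $|F_s(\bar x)-F_s(\bar x')|$ over pairs that differ only in coordinate $n$. Since the reference is resampled, $o_s(0)=0$ for $s<t$. Since $\bar\pi$ is invariant, every initial distribution satisfies

$$
|\mathbb EF(\bar X_t)-\bar\pi(F)|\le\|o_0\|. \tag{9}
$$

### C.2. Integrating out the disagreeing sample

Write $\eta=\eta_N(m)$ and $\varepsilon=\Delta\eta+(m-1)b^2$. Put $\kappa_i=2b$ for $i<m$, and $\kappa_i=5\varepsilon$ for $i\ge m$.

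**Lemma C.1.** *Suppose $(m-1)b\le1/5$. Let $s<t$, and let $\bar x,\bar x'$ differ only in coordinate $n\ne0$. Define $\xi_s=n$ and $\xi_u=\sigma_u\xi_{u-1}$. Let $T$ be the smaller of $t$ and the first time that $\xi$ is at $0$. There are numbers $1=a_s\ge\dots\ge a_T\ge0$ and $d_u\ge0$ such that*

$$
|F_s(\bar x)-F_s(\bar x')|\le a_To_T(\xi_T)+\sum_{u=s+1}^T\Big[\big(a_{u-1}-a_u+\tfrac12d_u\big)o_u(\xi_{u-1})+d_u\,o_u(\xi_u)\Big] \tag{10}
$$

*and*

$$
\big|a_{u-1}-a_u-\hat r_u(\xi_{u-1})\,a_{u-1}\big|\le\tfrac12\kappa_{u-s}\,a_{u-1},\qquad d_u\le\kappa_{u-s}\,a_{u-1}. \tag{11}
$$

*Proof.* **Construction.** We define three independent processes on the time interval $[s,T]$.

The process $Y$ starts from $\bar x$ with coordinate $n$ replaced by a hole. It evolves as NRPT, except that swaps involving the hole are always accepted. The hole is therefore at $\xi_u$ at time $u$.

The processes $H$ and $H'$ start from the two values of coordinate $n$. At iteration $u$ they move by $K_{\xi_{u-1}}$. Primed quantities below are defined with $H'$ in place of $H$.

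Let $\mathcal Y_u$ be the history of $Y$ up to time $u$, and $\mathcal F_u$ that of all three processes. If $\xi_u\ne\xi_{u-1}$, let $Z_u$ be the state swapped with the hole at iteration $u$. Let $R_u$ be the rejection probability for $H_u$ in chain $\xi_{u-1}$ and $Z_u$ in chain $\xi_u$. If $\xi_u=\xi_{u-1}$, put $R_u=0$. Define
$$
W_u=\prod_{i=s+1}^u(1-R_i),\qquad S_u=\mathbb E[W_u\mid\mathcal Y_u]>0,\qquad p_u=1-\frac{S_u}{S_{u-1}}.
$$
By independence, $\mathbb E[W_{u-1}\mid\mathcal Y_u]=S_{u-1}$. Hence $S_{u-1}p_u=\mathbb E[W_{u-1}R_u\mid\mathcal Y_u]$.

**Proof of (10).** Let $G_u$ be the value of $F_u$ at $Y_u$ with $H_u$ placed in the hole. Let $\tilde G_u$ be its value after coordinates $\xi_{u-1}$ and $\xi_u$ of that configuration are exchanged. The NRPT transition rule gives
$$
G_{u-1}=\mathbb E\big[(1-R_u)G_u+R_u\tilde G_u\mid\mathcal F_{u-1}\big].
$$
Put
$$
g_u=\frac{\mathbb E[W_uG_u\mid\mathcal Y_u]}{S_u},\qquad
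\tilde g_u=\frac{\mathbb E[W_{u-1}R_u\tilde G_u\mid\mathcal Y_u]}{S_{u-1}p_u},
$$
with $\tilde g_u=\mathbb E[\tilde G_u\mid\mathcal Y_u]$ when $p_u=0$. Then $g_s=F_s(\bar x)$ and
$$
g_{u-1}=\mathbb E\big[(1-p_u)g_u+p_u\tilde g_u\mid\mathcal Y_{u-1}\big].
$$

Each of $g_u,g_u',\tilde g_u,\tilde g_u'$ is an average of $F_u$ over the missing state, with $Y_u$ held fixed. Thus $|\tilde g_u-\tilde g_u'|\le o_u(\xi_{u-1})$. Likewise, $|\tilde g_u-g_u'|$ and $|g_u-\tilde g_u'|$ are at most $o_u(\xi_{u-1})+o_u(\xi_u)$. Matching the weights of the two mixtures as far as possible, with $\hat p_u=\max\{p_u,p_u'\}$, gives
$$
|g_{u-1}-g_{u-1}'|\le\mathbb E\Big[(1-\hat p_u)|g_u-g_u'|+\hat p_u\,o_u(\xi_{u-1})+|p_u-p_u'|\,o_u(\xi_u)\Bigm|\mathcal Y_{u-1}\Big].
$$

Let $\hat S_u=\prod_{i=s+1}^u(1-\hat p_i)\le\min\{S_u,S_u'\}$, and set
$$
a_u=\tfrac12\mathbb E[W_u+W_u'],\qquad d_u=\mathbb E\big[\hat S_{u-1}|p_u-p_u'|\big].
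$$
Since $2\hat p_u=p_u+p_u'+|p_u-p_u'|$, we have $\mathbb E[\hat S_{u-1}\hat p_u]\le a_{u-1}-a_u+d_u/2$. Also $\mathbb E\hat S_T\le a_T$. Iterating the inequality for $|g_{u-1}-g_{u-1}'|$ proves (10).

**Proof of (11) for $u-s<m$.** For every $u$ we have $\mathbb E[R_u\mid\mathcal F_{u-1}]\le b$. Hence $0\le a_{u-1}-a_u\le ba_{u-1}$ and $d_u\le2(a_{u-1}-a_u)$. As $0\le\hat r_u\le b$, both bounds follow.

**Proof of (11) for $u-s\ge m$.** We may assume $\xi_u\ne\xi_{u-1}$, since otherwise both left sides vanish. Write $v=u-m$ and $\hat r=\hat r_u(\xi_{u-1})$. The one-step bound gives

$$
\mathbb E[W_v-W_{u-1}]\le(m-1)b\,\mathbb EW_v. \tag{12}
$$

Let $f(y)$ be the rejection probability for a state $y$ in chain $\xi_u$, averaged over a partner drawn from $\pi^{(\xi_{u-1})}$. Put $R_u^\circ=f(Z_u)$. By invariance, $0\le K_{\xi_u}f\le b$, so $\mathbb E[R_u^\circ\mid\mathcal F_{u-1}]\le b$.

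Given $\mathcal F_v\vee\mathcal Y_u$, the state $H_u$ is obtained from $H_v$ by $m$ exploration steps along a free path. Therefore
$$
\big|\mathbb E[R_u-R_u^\circ\mid\mathcal F_v\vee\mathcal Y_u]\big|\le\Delta\eta.
$$
Writing $W_{u-1}=W_v-(W_v-W_{u-1})$ and using (12), we obtain
$$
\mathbb E\big[S_{u-1}|p_u-R_u^\circ|\big]
=\mathbb E\Big|\mathbb E\big[W_{u-1}(R_u-R_u^\circ)\mid\mathcal Y_u\big]\Big|
\le\big(\Delta\eta+2(m-1)b^2\big)\mathbb EW_v.
$$
The variable $R_u^\circ$ is the same for $H$ and $H'$. Adding the two versions of this bound gives $d_u\le4\varepsilon a_v$.

We next compare $R_u^\circ$ with $\hat r$. Let $\zeta_v,\dots,\zeta_{u-1}$ be the free path with $\zeta_i=\sigma_i\zeta_{i-1}$ and $\zeta_{u-1}=\xi_u$. It never coincides with the hole, because each $\sigma_i$ is a bijection. Put $f_i=K_{\zeta_i}\cdots K_{\zeta_{u-1}}f$. Then $0\le f_i\le b$ and $|f_v-\hat r|\le\Delta\eta$.

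The state $Y_i^{\zeta_i}$ is the result of exploration in chain $\zeta_{i-1}$ unless its swap is rejected. This exception has conditional probability at most $b$. Thus, for $v<i\le u-1$,
$$
\big|\mathbb E[f_i(Y_i^{\zeta_i})\mid\mathcal F_{i-1}]-f_{i-1}(Y_{i-1}^{\zeta_{i-1}})\big|\le b^2.
$$
Since $\mathbb E[R_u^\circ\mid\mathcal F_{u-1}]=f_{u-1}(Y_{u-1}^{\zeta_{u-1}})$, summing gives
$$
\big|\mathbb E[R_u^\circ\mid\mathcal F_v]-\hat r\big|\le\Delta\eta+(m-1)b^2.
$$
Using (12) once more,
$$
\big|\mathbb E[W_{u-1}(R_u-\hat r)]\big|\le\big|\mathbb E[W_v(R_u-\hat r)]\big|+(m-1)b^2\,\mathbb EW_v\le2\varepsilon\,\mathbb EW_v.
$$
Averaging over $H$ and $H'$ yields $|a_{u-1}-a_u-\hat ra_{u-1}|\le2\varepsilon a_v$. Finally, (12) gives $a_v\le\frac54a_{u-1}$, which completes the proof of (11). ∎

### C.3. Proof of Theorem 4.2

If $\alpha\ge\log A$, all the claimed bounds are at least one, because $A\ge7\rho^{-N}$. Assume therefore that $\delta\le(\log A)/(25A)$. Then $\delta<0.015$, and

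$$
\varepsilon\le\frac\delta N,\qquad(m-1)b\le\delta,\qquad\rho^{-(m-1)}\le\rho^{-N\delta}\le A^{\delta/2}\le e^{1/50}<\frac76. \tag{13}
$$

In particular, Lemma C.1 applies.

**A dominating recursion.** Put $L_u\psi(n)=\psi(n)+2\psi(\sigma_un)$. Starting from $\varphi_t=\psi_t=o_t$, define backwards in time
$$
\varphi_{u-1}(n)=\mathbf 1_{\{n\ne0\}}\Big[(1-\hat r_u(n))\,\varphi_u(\sigma_un)+\hat r_u(n)\,\psi_u(n)+5\varepsilon L_u\psi_u(n)\Big],
$$
$$
\psi_s(n)=\varphi_s(n)+2b\sum_{u=s+1}^{\min\{t,\,s+m-1\}}L_u\psi_u(\sigma_{u-1}\cdots\sigma_{s+1}n).
$$
Clearly $0\le\varphi_s\le\psi_s$. We claim that $o_s\le\psi_s$.

This is immediate for $s=t$, and at coordinate $0$ for $s<t$. Suppose it holds at all times after $s$, and apply Lemma C.1 at a coordinate $n\ne0$. Let $\Sigma_u$ be the summand in (10). By (11), with $\hat r=\hat r_u(\xi_{u-1})$,
$$
\begin{aligned}
\Sigma_u+a_u\varphi_u(\xi_u)
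&\le a_{u-1}\Big[(1-\hat r)\varphi_u(\xi_u)+\hat r\,\psi_u(\xi_{u-1})+\kappa_{u-s}L_u\psi_u(\xi_{u-1})\Big]\\
&\le a_{u-1}\varphi_{u-1}(\xi_{u-1})+2b\,\mathbf 1_{\{u-s<m\}}L_u\psi_u(\xi_{u-1}).
\end{aligned}
$$
Also $o_T(\xi_T)\le\varphi_T(\xi_T)$, since either $T=t$ or the left side is zero. Summing over $u$ telescopes, and proves the claim.

**Norm estimates.** Put $y_s=\|\psi_s\|$, with $y_s=0$ for $s>t$. Since the maps $\sigma_u$ are bijections,
$$
\|\psi_s-\varphi_s\|\le6b\sum_{i=1}^{m-1}y_{s+i}.
$$
Moreover, $\varphi_{u-1}=Q_u\varphi_u+\chi_u$, where $\chi_u\ge0$, $\chi_u(0)=0$, and
$$
\|\chi_u\|\le15\varepsilon y_u+6b^2\sum_{i=1}^{m-1}y_{u+i}.
$$
Iterating this relation and applying (7) gives
$$
y_s\le\|Q_{s,t}o_t\|+6b\sum_{i=1}^{m-1}y_{s+i}+A\sum_{u=s+1}^t\rho^{u-s}\|\chi_u\|.
$$
For $0\le k\le t$, set $x_k=\rho^{-k}y_{t-k}$ and $c_k=\rho^{-k}\|Q_{t-k,t}o_t\|$. By (13),

$$
x_k\le c_k+7\delta\max_{j<k}x_j+\frac{22A\delta}N\sum_{j<k}x_j, \tag{14}
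$$

where an empty maximum is zero.

**Solving the recursion.** Let $C\ge\max_kc_k$ and $\bar x_k=Ce^{\alpha(1+k/N)}$. We show by induction that

$$
x_k\le c_k+\bar x_k-C\le\bar x_k. \tag{15}
$$

This is immediate if $\delta=0$. Otherwise, $\sum_{j<k}\bar x_j\le(N/\alpha)(\bar x_k-\bar x_0)$. Since $7\delta\le3/25$, inequality (14) and the induction hypothesis give
$$
x_k-c_k\le7\delta\bar x_k+\tfrac{22}{25}(\bar x_k-\bar x_0)\le\bar x_k-(1-7\delta)\bar x_0.
$$
As $(1-7\delta)e^\alpha\ge(1-7\delta)(1+175\delta)\ge1$, this proves (15).

If $F$ depends only on coordinate $N$, then $o_t\le\mathbf e_N$. By (8), we may take $C=7\rho^{-N-1}$, and $\rho^tc_t\le\mathbb P(\tau_N>t)$. Equations (9) and (15) give the first inequality in (4). The second follows from Theorem 4.1.

For general $F$ we have $o_t\le\mathbf 1$, and $Q_t\mathbf 1$ is the indicator of $\{1,\dots,N\}$. By (7), we may take $C=NA$. This gives the bound on $\bar D_N(t)$. ∎

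### C.4. Proof of Corollary 4.3

The upper bounds are Theorems 4.1 and 4.2 with $\delta=0$.

In the labelled model, swap decisions are independent of the past and of the labels, with rejection probabilities $r_n$. Start with every label equal to zero. Let $v_u(n)$ be the probability that chain $n$ has label zero at time $u$. Then $v_0=\mathbf 1$ and $v_u^\top=v_{u-1}^\top Q_u$. By (8), $v_t(N)=\mathbb P(\tau_N>t)$. The target gives probability zero to the label zero, so $D_N(t)\ge\mathbb P(\tau_N>t)$. ∎

## Appendix D. Uniform ergodicity with an infinite number of chains

### D.1. Proof of Theorem 3.2

Take $N>\Lambda$ and $r=\Lambda/N$, as Lemma 2.2 permits.

**Convergence of the rate.** In the notation of Appendix B, with $\theta=\theta_N$, the equation for $c$ reads
$$
\frac{\sin2\theta_N}{M\sin(2\theta_N/M)}=\frac{1-r}{Mr}\longrightarrow\frac1{2\Lambda},
$$
with $\sinh$ in place of $\sin$ when the right side exceeds one. As a function of $\theta_N$, the left side is strictly monotone and equals one at zero. It converges pointwise to the strictly monotone function $\sin2\theta/(2\theta)$, respectively $\sinh2\theta/(2\theta)$.

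Hence $\theta_N$ converges to the root $\theta$ in the definition of $\gamma(\Lambda)$, or to zero if $\Lambda=1/2$. By (5), $N\gamma_N\to\gamma(\Lambda)$.

Taking limits in (3) gives the inequality in (d). For $\Lambda>1/2$ we have $\Lambda\gamma(\Lambda)=\theta^2/(2\sin^2\theta)$. Since $\theta\to\pi/2$ as $\Lambda\to\infty$, the rest of (d) follows.

**Convergence of the hitting time.** This is a form of the scaling limit in [14], and we give the short argument needed here.

For the particle defining $\tau_\infty$, consider the time it would need to reach $1$ without further Poisson events. This quantity starts at $1$, decreases at unit speed, and jumps from $x$ to $2-x$ at each event. Write the gaps between events as $E_i/\Lambda$, with $E_i$ independent standard exponential variables.

In (2), set $q_{N+1}=\Lambda/N$. Let the $i$th rejection occur when the hazard $\sum-\log(1-q_k)$, accumulated since the previous rejection, first exceeds $E_i$. By Lemma 2.2, the gaps between rejections divided by $N$ converge to $E_i/\Lambda$. By induction, the rescaled positions at successive rejections also converge, up to absorption.

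Almost surely, the limiting particle is absorbed after finitely many events, and no event coincides with absorption. Thus $\tau_N/N\to\tau_\infty$ almost surely. The same argument applies when all rates are replaced by $\Lambda/N$. Theorem 4.1 and the portmanteau theorem now give

$$
e^{-\gamma(t+1)}\le\mathbb P(\tau_\infty>t)\le\mathbb P(\tau_\infty\ge t)\le7e^{-\gamma(t-1)}, \tag{16}
$$

first at continuity points of the law of $\tau_\infty$, and then for all $t\ge0$ by monotonicity.

**Conclusion.** We have $\operatorname{rej}_n(x,y)\le\Delta(|V(x)|+|V(y)|)$. Condition 1 of Assumption 3.1 and Lemma 2.2 therefore show that $B$ is bounded. With $m=m_N$, condition 2 gives $\delta\to0$. Since $A\to7e^{2\gamma}$, we also have $\alpha\to0$. Because $N\gamma_N\to\gamma>0$, the error term in (4) tends to zero uniformly in $t$.

Part (a) follows from (4), the portmanteau theorem and (16). Part (c) follows in the same way from Corollary 4.3.

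For (b), the claim is trivial when $t<N$. For $t\ge N$, (4) gives
$$
D_N(t)\le7e^{\gamma_N+2\alpha}\exp\{-(N\gamma_N-\alpha)(t/N-1)\}.
$$
For large $N$, the prefactor is at most $8$ and $N\gamma_N-\alpha\ge\gamma'$. ∎

### D.2. Proof of Proposition 5.1

Condition 1 of Assumption 3.1 is immediate. On energy laws, $\mathcal W\le2\sup|V|\cdot\mathrm{TV}$. Hence each $f_m$ is continuous in $\beta$. These functions decrease to zero, so Dini's theorem gives $\sup_\beta f_m(\beta)\to0$.

Fix $m$ and let $N\to\infty$, so that $\Delta\to0$. On a free path avoiding $0$, replacing every kernel by the last one changes the resulting law by $o(1)$ in total variation. This holds uniformly over paths and starting points, by uniform continuity.

On a free path that visits $0$, the law after the last visit is $\pi_0$. By invariance, the final law is within $m\max_n\mathrm{TV}(\pi^{(n)},\pi^{(n+1)})=o(1)$ of $\pi^{(n_m)}$.

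Thus $\limsup_N\eta_N(m)\le\sup_\beta f_m(\beta)$. Since $\eta_N$ is non-increasing, condition 2 holds with $m_N=\lceil\sqrt N\rceil$. ∎

## References

[1] L. Angelani. Run-and-tumble particles, telegrapher's equation and absorption problems with partially reflecting boundaries. *J. Phys. A* 48 (2015), 495003.

[2] P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10 (2000), 726–752.

[3] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15 (1970), 458–486.

[4] C. J. Geyer. Markov chain Monte Carlo maximum likelihood. *Computing Science and Statistics: Proc. 23rd Symposium on the Interface* (1991), 156–163.

[5] K. Hukushima and K. Nemoto. Exchange Monte Carlo method and application to spin glass simulations. *J. Phys. Soc. Japan* 65 (1996), 1604–1608.

[6] S. Karlin. *Total Positivity, Vol. I.* Stanford University Press, 1968.

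[7] H. Lee and Z. Shen. Improved bound for mixing time of parallel tempering. arXiv:2304.01303 (2023).

[8] D. Marris and L. Giuggioli. Persistent and anti-persistent motion in bounded and unbounded space: resolution of the first-passage problem. arXiv:2404.13360 (2024).

[9] B. Miasojedow, E. Moulines and M. Vihola. An adaptive parallel tempering algorithm. *J. Comput. Graph. Statist.* 22 (2013), 649–664.

[10] T. Okabe, M. Kawata, Y. Okamoto and M. Mikami. Replica-exchange Monte Carlo method for the isobaric–isothermal ensemble. *Chem. Phys. Lett.* 335 (2001), 435–439.

[11] P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551 (2026).

[12] S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823 (2026).

[13] N. Surjanovic, S. Syed, A. Bouchard-Côté and T. Campbell. Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384 (2024).

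[14] S. Syed, A. Bouchard-Côté, G. Deligiannidis and A. Doucet. Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *J. R. Stat. Soc. Ser. B* 84 (2022), 321–350.

[15] D. B. Woodard, S. C. Schmidler and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab.* 19 (2009), 617–640.
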